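\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts,fullpage}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{A square root proof of the strong law of large numbers under power law covariance bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We reprove Abdesselam's almost sure rate of convergence for averages of centered random variables whose covariances are bounded above by a decaying power law. The usual dyadic decomposition is replaced by one classical identity, which writes summation as the square of a convolution with positive weights. The theorem then follows from one second moment computation and one use of the Cauchy--Schwarz inequality.
\end{abstract}

\maketitle

\section{Introduction and main theorem}

Consider real random variables $X_1,X_2,\ldots$ with mean zero and finite variance, defined on a common probability space. Write $S_N=X_1+\cdots+X_N$ and $A_N=S_N/N$. The purpose of this note is to give a short proof of the following result.

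\begin{Theorem}\label{mainThm}
Assume that there are constants $\gamma>0$ and $K>0$ such that
\begin{equation}
\mathbb{E}X_mX_n\le\frac{K}{(1+|m-n|)^{\gamma}}\qquad\text{for all } m,n\ge 1\ .
\label{hypEq}
\end{equation}
Fix $\beta$ with $\max\left(\frac12,1-\frac{\gamma}{2}\right)<\beta<1$. Then there is a random variable $W\ge 0$ with $\mathbb{E}W<\infty$ such that
\[
|A_N|\le\frac{\sqrt{W(1+\log N)}}{N^{1-\beta}}\qquad\text{for all } N\ge 1\ .
\]
In particular, $|A_N|=O\left(\frac{\log N}{N^{1-\beta}}\right)$ almost surely.
\end{Theorem}

The last assertion is the main theorem of Abdesselam~\cite{Abdesselam}, with the same one-sided hypothesis and the same range of $\gamma$ and $\beta$. The smaller power of the logarithm in the displayed bound is no real gain, because $\beta$ ranges over an open interval. Convergence without a rate is covered by Lyons~\cite[Corollary 11]{Lyons}. Rates obtained from moments of block sums go back to G\'al and Koksma~\cite{GalK}; see also M\'oricz~\cite{Moricz}. The almost sure rate above also follows from a theorem of this kind due to Ninness~\cite{Ninness}. Mukeru~\cite{Mukeru} treats the related problem for random series by extending the Rademacher--Menshov theorem.

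The earlier proofs of this rate that we know all split $\{1,\ldots,N\}$ into blocks of many different lengths. This is done either inside a maximal inequality or, as in~\cite{Abdesselam}, directly. One estimates block sums at every scale and position, and then reassembles $S_N$ from blocks chosen according to $N$. The proof below needs no blocks, subsequences or tail probabilities, and it invokes no maximal inequality. We convolve $(X_n)$ with the Taylor coefficients of $(1-z)^{-1/2}$ to get a sequence $(Y_n)$. Convolving once more gives $(S_N)$. The squares of these coefficients have partial sums of only logarithmic size, so the single series $W=\sum_n n^{-2\beta}Y_n^2$ controls every $S_N$.

This device is borrowed. The square root of the summation matrix was used by Fichtenberger, Henzinger and Upadhyay~\cite{FichtenbergerHU} to replace the binary tree in differentially private counting, and they trace it to Bennett~\cite[p.~630]{Bennett}. The $Y_n$ are the Ces\`aro sums of order $-\frac12$ of the series $\sum X_n$, and passing from one order to a higher one by Cauchy--Schwarz is classical for orthogonal series (see~\cite{Alexits}). A continuous time counterpart is the factorization method of Da Prato, Kwapie\'n and Zabczyk~\cite{DaPratoKZ}. Our contribution is to apply the device to Theorem~\ref{mainThm}, where the positivity of the weights makes the one-sided bound (\ref{hypEq}) sufficient. No result from these references is used in the proof.

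\section{Proof of the theorem}

Define weights $a_j$ by the binomial series
\[
(1-z)^{-1/2}=\sum_{j\ge 0}a_jz^j\ ,\qquad\text{that is,}\qquad
a_0=1\ ,\quad a_j=\frac12\cdot\frac34\cdots\frac{2j-1}{2j}\ .
\]
They are positive and decreasing.

\begin{Lemma}\label{weightLem}
For all $k\ge 0$ and $n\ge 1$,
\[
\sum_{j=0}^{k}a_ja_{k-j}=1\qquad\text{and}\qquad\sum_{j=0}^{n-1}a_j^2\le 1+\log n\ .
\]
\end{Lemma}

\noindent{\bf Proof:}
The square of the series is $(1-z)^{-1}=\sum_k z^k$, which gives the identity. Each of its $k+1$ terms is at least $a_k^2$, so $a_k^2\le\frac{1}{k+1}$. Summing over $k<n$ gives the inequality. \qed

\medskip
If $\gamma\ge 1$, replace it by any number in $(2-2\beta,1)$, which only weakens (\ref{hypEq}). We may thus assume that $0<\gamma<1$ and $2\beta+\gamma>2$. Set
\[
Y_n=\sum_{j=0}^{n-1}a_jX_{n-j}\qquad\text{and}\qquad W=\sum_{n\ge 1}\frac{Y_n^2}{n^{2\beta}}\ .
\]
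Expand $Y_n^2$ and apply (\ref{hypEq}) to each term. Since $0<a_ia_j\le a_i^2$ for $i\le j$, symmetry and Lemma~\ref{weightLem} give
\[
\mathbb{E}Y_n^2\le K\sum_{i,j=0}^{n-1}\frac{a_ia_j}{(1+|i-j|)^{\gamma}}
\le 2K\sum_{i=0}^{n-1}a_i^2\sum_{j=i}^{n-1}\frac{1}{(1+j-i)^{\gamma}}
\le 2K(1+\log n)\,\frac{n^{1-\gamma}}{1-\gamma}\ ,
\]
where the sum over $j$ was bounded by $\int_0^n x^{-\gamma}dx$. By monotone convergence, and because $2\beta+\gamma-1>1$,
\[
\mathbb{E}W\le\frac{2K}{1-\gamma}\sum_{n\ge 1}\frac{1+\log n}{n^{2\beta+\gamma-1}}<\infty\ .
\]
Hence $W$ is almost surely finite. The next lemma, which holds at every sample point, is the bound in the theorem multiplied by $N$ and squared. It therefore completes the proof.

\begin{Lemma}
For all $N\ge 1$, we have $S_N^2\le(1+\log N)\,N^{2\beta}\,W$.
\end{Lemma}

\noindent{\bf Proof:}
By the identity in Lemma~\ref{weightLem}, with $k=N-m$,
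\[
\sum_{n=1}^{N}a_{N-n}Y_n=\sum_{m=1}^{N}X_m\sum_{n=m}^{N}a_{N-n}a_{n-m}=S_N\ .
\]
The Cauchy--Schwarz inequality now yields
\[
S_N^2\le\left(\sum_{j=0}^{N-1}a_j^2\right)\left(\sum_{n=1}^{N}Y_n^2\right)\le(1+\log N)\,N^{2\beta}\,W\ ,
\]
where the last step uses Lemma~\ref{weightLem} and $1\le (N/n)^{2\beta}$ for $n\le N$. \qed

\end{document}
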